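\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newcommand{\INF}{\mathop{\sf Inf}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\F}{\mathbb{F}}

\title{Influence Maximization without Error:\\
Conditional Limits on Scaling up with Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Influence maximization asks for a few seed nodes from which a contagion spreads widely. The algorithms that combine near-linear time with an approximation guarantee, such as reverse sampling and the sketch-based SKIM, are Monte Carlo: they occasionally return a poor answer without noticing. Deterministic methods of comparable speed are heuristics. We show that this division is necessary, under a hypothesis about hyperclique counting. The hypothesis says that nondeterministic algorithms cannot save a constant fraction of the brute-force exponent, with one constant for all arities. Our lower bounds apply to deterministic and Las Vegas algorithms.

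Given $\ell$ propagation instances of a graph with $n$ nodes and at most $n$ edges, SKIM finds a single seed within a factor $1-\epsilon$ of the best in time $\tilde O(\ell n+n\epsilon^{-2})$. Under the hypothesis, when $\epsilon=n^{-2}$ and $\ell=n^b$ for any fixed $b\ge 2$, an algorithm that never errs needs time $\ell n^{2-o(1)}$. This is tight: it is the cost of a search from every node in every instance.

In the Independent Cascade model on directed networks of size $m$, the conditional lower bounds hold even for crude approximations. Choosing one seed within a constant factor needs time $m^{8/7-o(1)}$. Almost-linear time does not suffice for a factor $n^{\beta}$ with $\beta<1/2$, or for a constant ratio above $1/2$ with a polynomially large budget. Deciding whether one node reaches another with probability at least $2/3$ or at most $1/3$, which takes a constant number of simulations, also needs time $m^{8/7-o(1)}$ without error.
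\end{abstract}

\section{Introduction}

How far a contagion travels from a few initial nodes is a basic question about a network, whether the contagion is a disease, a rumor, or a product. Kempe et al.~\cite{KKT} studied it in the \emph{Independent Cascade} (IC) model. Every directed edge is live with its own probability, independently of the others, and the \emph{influence} of a seed set is the expected number of nodes it reaches along live edges. The randomness can also be replaced by an explicit list of \emph{propagation instances}, over which we average. In both settings one wants to answer \emph{influence queries} and to solve \emph{influence maximization}, that is, to find the best seed set of a given size.

The greedy algorithm achieves ratio $1-1/e$, and much work has gone into making it fast. For the IC model, Borgs et al.~\cite{BBCL} introduced reverse sampling, which takes near-linear time for a constant number of seeds. Seddighin~\cite{Sed} and Zhang~\cite{Zha} recently obtained ratio $1-1/e-\epsilon$ in near-linear time for every budget. For arbitrary instances, Cohen, Delling, Pajor, and Werneck~\cite{CDPW} developed SKIM and influence oracles from the reachability sketches of Cohen~\cite{Coh}. A distinctive feature of SKIM is that precision has an \emph{additive} cost: the factor $\epsilon^{-2}$ multiplies the size of the underlying graph, and not the total size of the instances.

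All of these algorithms are Monte Carlo. Their deterministic competitors, such as DegreeDiscount~\cite{CWY}, MIA~\cite{CWW}, and the ranking step of IRIE~\cite{JHC}, are heuristics. Deterministic linear-time algorithms with guarantees are known for restricted networks, for example those of bounded pathwidth~\cite{NN}. This leaves a natural question. Can an algorithm scale as sampling and sketching do, and meet its guarantee on every run?

The familiar hardness results do not address this question. They concern exact evaluation~\cite{CWW,Bor} or ratios above $1-1/e$~\cite{KKT}, where randomization is not expected to help either. What is needed is a lower bound for a problem that Monte Carlo algorithms solve in near-linear time.

The closest earlier work is in complexity theory. Williams~\cite{Wil16} showed that a subquadratic derandomization of identity testing for univariate arithmetic circuits would speed up nondeterministic counting of satisfying assignments. Chen and Tell~\cite{CT} deduced conditional lower bounds on the overhead of general derandomization, and K\"unnemann~\cite{Kun} studied related questions for matrix product verification. These problems have exact arithmetic or arbitrary circuits built into them, whereas influence is a monotone coverage function that we only want to approximate.

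The customary assumption for such results is the Nondeterministic Strong Exponential Time Hypothesis~\cite{CGI}. It is contradicted by the recently reported subexponential algorithms for $k$-SAT (see~\cite{Ring,MIT}), and we do not use it. We assume instead a nondeterministic version of the hyperclique hypothesis~\cite{LVW}, stated as Hypothesis~\ref{hyp}.

\paragraph{Contributions.}
Under Hypothesis~\ref{hyp}, we answer the question negatively in both input models. Call an algorithm \emph{errorless} if it is deterministic or Las Vegas. We are not aware of an earlier separation between errorless and Monte Carlo time for influence maximization or for network reliability.

Section~\ref{sec:fixed} treats explicit instances, with one seed and inverse-polynomial $\epsilon$. For $\ell$ instances of a sparse graph, no errorless algorithm runs in time $O(\ell n^{2-\gamma})+\mathrm{poly}(n/\epsilon)$ for any $\gamma>0$. For example, with $\epsilon=n^{-2}$ and $\ell=n^4$, SKIM finds its first seed in time $\tilde O(n^5)$, which is the time to read the input. The errorless exponent is exactly $6$, and exhaustive search attains it. In this regime the entire factor $n$ gained by sketching depends on accepting a probability of error.

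Section~\ref{sec:ic} treats the IC model, where high precision is not needed. On networks with $n$ nodes and size $m$, choosing one seed within a factor $n^\beta$ of the best takes errorless time $m^{1+(1-2\beta)/7-o(1)}$, for every $0<\beta<1/2$. This holds on acyclic networks in which all edges have the same probability. With general probabilities and budgets of at least $n^\sigma$, where $0<\sigma<1$, any constant ratio above $1/2$ takes time $m^{1+(1-\sigma)/7-o(1)}$. This includes the ratio $1-1/e-\epsilon$ of~\cite{Sed,Zha} for small $\epsilon$. Section~\ref{sec:oracles} gives corresponding bounds for influence queries and two-terminal reliability.

All the proofs start from a certificate, described in Section~\ref{sec:cert}, that lists many integer sums. A misleading certificate must get half of them wrong. This is one round of the sum-check protocol~\cite{LFKN}, used as by Aaronson and Wigderson~\cite{AW} and Williams~\cite{Wil16}. Abboud, Rubinstein, and Williams~\cite{ARW} introduced the use of such protocols for hardness of approximation in P.

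Our task is to make influence check these exact sums without making the input much larger than the certificate. For explicit instances, we spread the certificate over many small graphs and use seed selection to bound its squared error. (Checking a guess through a sum of squares also appears in~\cite{Wil18}.) For the IC model, we build a gadget that has exactly one offspring in expectation if a sum is right, and fewer if it is wrong in either direction. A cascade through such gadgets is critical for the true certificate and dies out for a misleading one. Amplification by networks goes back to Moore and Shannon~\cite{MS} and Valiant~\cite{Val}. The point of our amplifier is that its cost is added to the length of the certificate and does not multiply it.

\section{Model}\label{sec:model}

We use the two input models of~\cite{CDPW}. In the first, we are given directed graphs $G^{(1)},\ldots,G^{(\ell)}$ on a common set of $n$ nodes. The influence $\INF(S)$ is the number of nodes reachable from $S$, including $S$ itself, averaged over these instances. In the second, we are given an IC model whose probabilities have $O(\log n)$ bits, and $\INF(S)$ is the expected number of reachable nodes. The \emph{size} $m$ of an IC model is its number of nodes plus its number of edges.

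We work on a word RAM with logarithmic word size. An \emph{errorless} algorithm may toss coins, but its output must meet the stated guarantee for every outcome. Its running time is measured in expectation. A nondeterministic machine can run such an algorithm by guessing the coins and rejecting if the time bound is exceeded. Some guess finishes, and every guess that finishes gives a valid output. This is the only property of errorless algorithms that we use. We say that a task needs time $m^{x-o(1)}$ if it has no $O(m^{x-\gamma})$ algorithm for any $\gamma>0$.

Fix integers $r>h\ge2$, and let $\mathcal A$ be the family of $h$-element subsets of $[r]$. An input to \emph{$(h,r)$-hyperclique counting} consists of a table $F_A:[\nu]^A\to\{0,1\}$ for each $A\in\mathcal A$. The goal is to compute
\begin{equation}\label{eq:count}
\sum_{x\in[\nu]^r}\ \prod_{A\in\mathcal A}F_A(x_A).
\end{equation}
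A nondeterministic algorithm \emph{certifies} this count if it has an accepting path on every input and all accepting paths output the correct value.

\begin{hypothesis}\label{hyp}
For every $\delta>0$ there is an $h$ such that, for infinitely many $r$, the $(h,r)$-hyperclique count cannot be certified in time $O(\nu^{(1-\delta)r})$.
\end{hypothesis}

The hyperclique hypothesis of Lincoln, Vassilevska Williams, and Williams~\cite{LVW} asserts that detection takes time $\nu^{r-o(1)}$ for all $r>h\ge3$. Ours is stronger in that it covers nondeterministic algorithms. It is weaker in that it concerns counting and tolerates savings for every $h$, provided that the fraction saved tends to zero as $h$ grows. We know of no way to refute it with the new $k$-SAT algorithms. They rely on reducing to formulas of linear size~\cite{Ring}, while the tables in~\eqref{eq:count} are arbitrary; see~\cite{Mol} for a related discussion of clique problems. The hypothesis is nevertheless unproved, and each of our theorems is a reduction from it.

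\section{Count Certificates}\label{sec:cert}

Each reduction first fixes a constant $\theta\in(0,1/2)$ and then a sufficiently small constant $\eta>0$. It must work for every $h\ge 2$ and every $r\ge 2h/\eta$. Put
\[
K=\nu^r,\qquad \Lambda=\lceil K^\eta\rceil,\qquad \rho=|\mathcal A|.
\]
We write $X\lesssim Y$ if $X\le K^{C\eta}Y$ for all large $\nu$. Here $C$ may depend on the constants in the theorem being proved, but not on $h$, $r$, or $\eta$. We write $X\approx Y$ if also $Y\lesssim X$. This notation absorbs fixed powers of $\Lambda$ and $\log K$, as well as all factors that depend only on $h$ and $r$.

\subsection{Claims}

Pad the tables with zeros so that $\nu=H^\rho$ for an integer $H$. This increases $\nu$ by at most a constant factor. Combine the last $\lceil\theta r\rceil$ coordinates of $x$ into an index $j\in[c]$, so that
\[
K^\theta\le c\le K^{\theta+\eta}.
\]
Write each remaining coordinate as $\rho$ digits in base $H$, and let $d$ be the total number of these digits.

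Let $\Delta=\rho^2hH$, and let $q$ be a prime in $[2\Delta,4\Delta]$. For fixed $j$, the table $F_A$ depends on at most $\rho h$ digits. Let $P_{A,j}$ be the polynomial over $\F_q$ in these digits that agrees with the table and has degree less than $H$ in each variable. For a \emph{point} $t\in\F_q^d$, let $t_A$ be its restriction to these digits. Since $q^{\rho h}=O(\nu^h)$, for large $\nu$ we have
\[
\rho\le\Lambda,\qquad q^{\rho+1}\le q^{\rho h}\le\Lambda,\qquad N:=q^d\approx K/c .
\]
In particular, all the $P_{A,j}$ can be tabulated in time $\lesssim c$. Define the integers
\begin{equation}\label{eq:z}
z(t,j)=\Bigl(\prod_{A\in\mathcal A}P_{A,j}(t_A)\Bigr)\bmod q,
\qquad Z(t)=\sum_{j\in[c]}z(t,j).
\end{equation}
The sum $Z(t)$ is not reduced modulo $q$.

A \emph{claim} is a table $Q:\F_q^d\to\{0,\ldots,cq\}$ such that $Q\bmod q$ is a polynomial of total degree at most $\Delta$. The table $Z$ is a claim. We call $Q$ \emph{honest} if $Q=Z$, and \emph{far} if $Q(t)\ne Z(t)$ for at least $N/2$ points. A \emph{verifier} is a nondeterministic algorithm that receives the tables $P_{A,j}$ and a claim. It must have an accepting path if the claim is honest, and none if the claim is far.

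\begin{lemma}\label{lem:verifier}
Suppose that $\theta$ and $\delta>0$ are such that, for all sufficiently small $\eta$, all $h\ge2$, and all $r\ge2h/\eta$, there is a verifier with running time $\lesssim K^{1-\delta}$. Then Hypothesis~\ref{hyp} is false.
\end{lemma}

\begin{proof}
Guess a table $Q$ and check that it is a claim by interpolating one variable at a time. This takes time $\lesssim N$. Then run the verifier. If it accepts, $Q$ is not far. Distinct polynomials of degree at most $\Delta$ agree on at most a fraction $\Delta/q\le1/2$ of the points, so $Q\equiv Z\pmod q$ everywhere. The sum of $Q$ over $\{0,\ldots,H-1\}^d$ is therefore congruent to~\eqref{eq:count}. The honest guess has an accepting path.

For large $H$, the interval $[2\Delta,4\Delta]$ contains $\rho r$ primes. Their product exceeds $H^{\rho r}=K$, so repeating the procedure for each of them determines the count. The total time is $\lesssim K^{1-\delta}+K^{1-\theta}+K^\theta$. For a small enough $\eta$, this is $O(K^{1-\delta'})$ with $\delta'>0$ independent of $h$ and $r$.
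\end{proof}

Recomputing $Z$ directly takes about $Nc\approx K$ steps. By Lemma~\ref{lem:verifier}, it is enough to save a fixed power of $c$.

\subsection{Cell Graphs}

We next express~\eqref{eq:z} through reachability. A matrix $f:X\times Y\to\{0,\ldots,q^2\}$ is \emph{local} if it is given in the form
\[
f(x,y)=g(\alpha(x,y)),\qquad
\alpha(x,y)=\bigl(\phi_i(k_i(x),y)\bigr)_{i\in[\rho']}\in\F_q^{\rho'} .
\]
Here $\rho'\le2\rho$, each \emph{key} $k_i(x)$ lies in a set of at most $\Lambda$ values, and $g$, $\phi_i$, $k_i$ can be evaluated in time $\lesssim1$. The matrix $z$ is local, with keys $t_A$ and with $g$ the product modulo $q$.

The \emph{cell graph} of $f$ has a \emph{key node} $(i,k)$ for every possible value $k$ of the $i$th key. It has a \emph{cell} $(y,\alpha)$ for every $y\in Y$ and $\alpha\in\F_q^{\rho'}$. There is an edge from $(i,k)$ to $(y,\alpha)$ exactly when $\alpha_i\ne\phi_i(k,y)$. The graph has at most $2\Lambda^2$ key nodes and $\Lambda^2|Y|$ cells, and can be built in time $\lesssim|Y|$. An additional node \emph{represents} row $x$ if it has edges to the $\rho'$ key nodes $(i,k_i(x))$.

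\begin{lemma}\label{lem:cells}
A node that represents row $x$ reaches all cells except the cells $(y,\alpha(x,y))$, for $y\in Y$.
\end{lemma}

\begin{proof}
The node misses $(y,\alpha)$ if and only if $\alpha_i=\phi_i(k_i(x),y)$ for every $i$.
\end{proof}

\section{Influence Maximization on Explicit Instances}\label{sec:fixed}

Suppose that all instances are subgraphs of one graph with $n$ nodes and at most $n$ edges. The first iteration of SKIM~\cite{CDPW} stops when some sketch has $O(\epsilon^{-2}\log n)$ entries, so it scans each node at most that many times. In time $O(\ell n+n\epsilon^{-2}\log n)$ it finds, with high probability, a node whose influence is at least $1-\epsilon$ times the largest influence of a node. A search from every node in every instance solves the problem exactly in time $O(\ell n^2)$.

\begin{theorem}\label{thm:fixed}
Assume Hypothesis~\ref{hyp}, and fix rationals $0<a\le2$, $b\ge a$, and $\gamma>0$. Consider inputs with $\ell=\lceil n^b\rceil$ instances, all subgraphs of one acyclic graph with $n$ nodes and at most $n$ edges. No errorless algorithm finds, in time $O(\ell n^{1+a/2-\gamma})$, a node whose influence is at least $1-n^{-a}$ times the largest influence of a node.
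\end{theorem}

For $b\ge2a$ the Monte Carlo time is $\tilde O(\ell n)$, so there is a polynomial gap for every $a>0$. For $a=2$ the lower bound matches exhaustive search. Since $b$ can be arbitrarily large, allowing an additive $\mathrm{poly}(n/\epsilon)$ term does not help.

To prove the theorem, suppose that such an algorithm exists. We may decrease $\gamma$, so assume $\gamma<a/2$. Set
\[
u=\frac{a-\gamma}{2}\in(0,1),\qquad \theta=\frac{\gamma u}{8(b+2)} .
\]
We first use the algorithm to certify upper bounds on sums of local matrices, and then build a verifier from such bounds.

\begin{lemma}\label{lem:sum}
Let $f$ be a local matrix with $c\le|Y|\lesssim c^{4/\gamma}$, and let $J$ be the sum of its entries. There is a nondeterministic procedure that runs in time $\lesssim|X|\,|Y|^{1-\gamma/2}+K^{1/2}$ and either rejects or outputs an integer $\hat J$. Some path outputs $J$, and every output satisfies
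\[
J-\hat J\lesssim|X|\,|Y|^{-1-\gamma}.
\]
\end{lemma}

\subsection{Building the Instances}

Take the cell graph of $f$, and give each cell $(y,\alpha)$ edges to $q^2-g(\alpha)$ private leaves. The result, which we call the \emph{core}, has fewer than $B=10\Lambda^4|Y|$ nodes and fewer than $B$ edges. By Lemma~\ref{lem:cells}, a node that represents row $x$ reaches
\begin{equation}\label{eq:reach}
R(x)=R_0+\sum_{y\in Y}f(x,y)\le B
\end{equation}
nodes, counting itself. The integer $R_0$ equals $1+\rho'-|Y|(1+q^2)$ plus the number of cells and leaves. It is known and does not depend on $x$.

Let $n=\lceil|Y|^{1/u}\rceil$, $\epsilon=n^{-a}$, and $\ell=\lceil n^b\rceil$. Since $u<1$ and $|Y|\ge K^\theta$, we have $B\le n/10$ when $\eta$ is small. Every instance contains the core and three disjoint directed paths with $B$ nodes each. It also contains $n'=\lfloor n/(20\Lambda^2)\rfloor$ \emph{slot} nodes, one \emph{reference} node, and enough isolated nodes to make $n$ in all. Call $\ell\cdot\INF(\{v\})$ the \emph{total} of node $v$.

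Divide $X$ into batches of $n'\ell$ rows, and sum the remaining rows directly. Within a batch, assign $\ell$ rows to each slot, and let the slot represent its $i$th row in instance $i$. Let $R_v$ be the sum of $R(x)$ over the rows of slot $v$. For each slot, guess an integer $\hat R_v\in[0,\ell B]$.

With at most three edges into the paths, a node can gain any number of reachable nodes between $0$ and $3B$ in one instance. We can therefore raise its total by any amount between $0$ and $3\ell B$. We split the amount as evenly as possible among the instances, so that the node uses at most six different edges overall.

Raise the total of slot $v$ by $2\ell B-\hat R_v$, which makes it $2\ell B+R_v-\hat R_v$. Raise the total of the reference node to an integer in
\[
[(2+4\epsilon)\ell B,\ (2+5\epsilon)\ell B].
\]
Such an integer exists because $\epsilon\ell\ge1$, and it is attainable because $\epsilon\le1/5$ for large $n$. Every other node has total at most $\ell B$. The union of the instances is acyclic and has at most $(2\Lambda^2+6)n'+6+4B\le n$ edges.

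Run the assumed algorithm on each batch, and reject unless it returns the reference node every time. Otherwise compute $\hat J$ from~\eqref{eq:reach}, using $\hat R_v$ in place of $R_v$.

\subsection{Analysis}

\subsubsection{Correctness}

If all guesses are right, every node other than the reference node has total at most $2\ell B$. Since $(1-\epsilon)(2+4\epsilon)>2$, the algorithm must return the reference node, and $\hat J=J$.

Conversely, suppose that the algorithm returns the reference node. Its guarantee implies, for every slot $v$, that
\[
(1-\epsilon)(2\ell B+R_v-\hat R_v)\le(2+5\epsilon)\ell B .
\]
The total of a slot is at most $3\ell B$, so $R_v-\hat R_v\le8\epsilon\ell B$. There are at most $|X|/\ell$ slots over all batches, and hence $J-\hat J\le8\epsilon B|X|$. Since $a/u=2+\gamma/u\ge2+\gamma$, we have $\epsilon B\lesssim|Y|^{-1-\gamma}$, as required.

\subsubsection{Running Time}

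There are at most $|X|/(n'\ell)$ batches, where $n'\approx n$. Building and solving one takes time $\lesssim\ell n^{1+a/2-\gamma}=\ell n^{1+u-\gamma/2}$. Together they take time
\[
\lesssim|X|\,n^{u-\gamma/2}\lesssim|X|\,|Y|^{1-\gamma/2}.
\]
The remaining rows take time $\lesssim n'\ell|Y|\lesssim n^{b+2}\lesssim c^{4(b+2)/(\gamma u)}\approx K^{1/2}$. This proves Lemma~\ref{lem:sum}.

\subsubsection{Verifying a Claim}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
The squared error $\mathcal E=\sum_t(Z(t)-Q(t))^2$ is zero for an honest claim and at least $N/2$ for a far one. Let $X_i$ be the set of points $t$ for which the binary digit of value $2^i$ in $Q(t)$ is one. Define
\[
J_i=\sum_{t\in X_i}\sum_{j\in[c]}\bigl(q-z(t,j)\bigr),\qquad
J_*=\sum_t\sum_{j,j'\in[c]}z(t,j)\,z(t,j').
\]
Then $J_*=\sum_tZ(t)^2$ and $\sum_i2^iJ_i=\sum_tQ(t)(cq-Z(t))$. It follows that
\begin{equation}\label{eq:energy}
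\mathcal E=J_*+2\sum_i2^iJ_i+\sum_t\bigl(Q(t)^2-2cq\,Q(t)\bigr).
\end{equation}
The last sum is computed directly in time $\lesssim N$.

Each of the $O(\log K)$ numbers $J_i$ is the sum of a local matrix with at most $N$ rows and $c$ columns. Lemma~\ref{lem:sum} gives $\hat J_i$ in time $\lesssim Nc^{1-\gamma/2}$, with $J_i-\hat J_i\lesssim Nc^{-1-\gamma}$.

For $J_*$, split the coordinates of $t$ as $(t',t'')$. Use $t'$ as the row and $(t'',j,j')$ as the column. The resulting matrix is local with $\rho'=2\rho$: its keys are the restrictions $t'_A$, and its local values are $P_{A,j}(t_A)$ and $P_{A,j'}(t_A)$. Put just enough coordinates in $t''$ that $|Y|\ge c^{4/\gamma}$. This is possible because $c^{4/\gamma}\lesssim K^{1/4}$, and it gives $|Y|\approx c^{4/\gamma}$. Since $|X|\,|Y|=Nc^2$, Lemma~\ref{lem:sum} gives $\hat J_*$ in time $\lesssim N$, with $J_*-\hat J_*\lesssim Nc^{-1-\gamma}$.

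The verifier accepts if no call rejects and~\eqref{eq:energy} evaluates to zero on the values $\hat J_*,\hat J_i$. An honest claim has an accepting path. The coefficients of $J_*$ and $J_i$ are positive and $\sum_i2^i\le2cq$, so on any accepting path $\mathcal E\lesssim Nc^{-\gamma}$. For small $\eta$ this is less than $N/2$, and the claim is not far. The running time is $\lesssim Nc^{1-\gamma/2}\approx K^{1-\theta\gamma/2}$. Lemma~\ref{lem:verifier} now contradicts the hypothesis.
\end{proof}

\section{Influence Maximization in the IC Model}\label{sec:ic}

The preceding reduction asks the algorithm to detect a small difference in influence. In the IC model the cascade itself can magnify that difference.

\begin{theorem}\label{thm:ic}
Assume Hypothesis~\ref{hyp} and fix $\gamma>0$. The following hold for IC models on acyclic graphs with $n$ nodes and size $m$.
\begin{enumerate}
\item[(i)] Fix $0<\beta<1/2$. No errorless algorithm finds, in time $O(m^{1+(1-2\beta)/7-\gamma})$, a node whose influence is at least $n^{-\beta}$ times the largest influence of a node.
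\item[(ii)] Fix $0<\sigma<1$ and $\zeta>0$. No errorless algorithm, given a budget $s\ge n^\sigma$, finds in time $O(m^{1+(1-\sigma)/7-\gamma})$ a set of at most $s$ seeds whose influence is at least $1/2+\zeta$ times the optimum for $s$ seeds.
\end{enumerate}
\end{theorem}

Letting $\beta$ tend to zero gives the bound $m^{8/7-o(1)}$ for every constant ratio with one seed. Part~(i) also applies to any algorithm that outputs an ordering of the nodes with such a guarantee for each prefix.

\subsection{Testers}

Let $U=cq^{\rho+1}\approx c$. An edge of \emph{weight} $w\ge0$ is live with probability $1-2^{-w/U}$. Among edges of total weight $w$, at least one is then live with probability $1-2^{-w/U}$. We use these real probabilities in the analysis and round them later.

A \emph{tester} has some \emph{entries}, an \emph{interior}, and two \emph{exits}, numbered $0$ and $1$. The interior is a copy of the cell graph of $z$, with edges of probability one. For $\alpha\in\F_q^\rho$, put
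\[
w_0(\alpha)=\Bigl(\prod_A\alpha_A\Bigr)\bmod q,\qquad w_1(\alpha)=q-w_0(\alpha).
\]
Cell $(j,\alpha)$ has an edge of weight $w_i(\alpha)$ to exit $i$. Let $U_i\le U$ be the total weight of the edges from cells to exit $i$.

Each entry is assigned a point $t$, and it represents row $t$ through edges of probability one. It also has an edge of weight $U-U_0+Q(t)$ to exit $0$, and an edge of weight $U-U_1+cq-Q(t)$ to exit $1$. Both weights are nonnegative. Call the entry \emph{wrong} if $Q(t)\ne Z(t)$.

\begin{lemma}\label{lem:tester}
An entry that is not wrong reaches the two exits independently, each with probability $1/2$. A wrong entry reaches at most $1-1/(5U^2)$ exits in expectation. An interior node reaches at most one exit in expectation.
\end{lemma}

\begin{proof}
Let $e=Q(t)-Z(t)$. By Lemma~\ref{lem:cells}, the cells that the entry misses have total weight $Z(t)$ toward exit $0$ and $cq-Z(t)$ toward exit $1$. Including the two direct edges, the available weights are thus $U+e$ and $U-e$. The two exits depend on disjoint sets of random edges, which proves the first statement. The expected number of exits reached is
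\[
2-2^{-1-e/U}-2^{-1+e/U}=2-\cosh\frac{e\ln2}{U}\le1-\frac{e^2}{5U^2}.
\]
This proves the second statement, because $e$ is an integer. An interior node has weight at most $U_i\le U$ available toward exit $i$, and so reaches it with probability at most $1/2$.
\end{proof}

\subsection{Building the Network}

The network has three nonnegative integer parameters $\pi$, $\Gamma$, $W$ and a constant $\xi\in(0,1/2]$. It has levels $0,\ldots,T$, each a copy of $\{0,1\}^\lambda$. The \emph{block} of a node is the string formed by its last $\kappa$ bits. The integers $\kappa<\lambda$ are chosen below.

Step $i$ leads from level $i-1$ to level $i$. It gives every node of level $i-1$ two \emph{children}, numbered $0$ and $1$. There are three kinds of steps.
\begin{itemize}
\item In a \emph{mixing} step, a child is obtained by deleting the first bit of the node and appending the number of the child. The two edges have probability $1/2$.
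\item A \emph{doubling} step is the same, except that the edges have probability one.
\item A \emph{testing} step has one tester for each block $y$. Its entries are the nodes of that block. Its exits are the nodes $0^{\lambda-\kappa-1}y0$ and $0^{\lambda-\kappa-1}y1$ of the next level, and these are the children of each entry.
\end{itemize}
In every case, the block of a child results from shifting the child's number into the block of its parent.

A \emph{round} consists of $\lambda$ mixing steps followed by one testing step. A \emph{stage} consists of $D$ rounds. The network has $\Gamma+1$ stages, with one doubling step between consecutive stages. Each of the $2^{\kappa+1}$ exits of the last step has edges of probability one to $W$ private \emph{sinks}. The \emph{start set} $S_0$ consists of the $2^\pi$ nodes of level $0$ whose first $\lambda-\pi$ bits are zero.

To fix the remaining values, let
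\[
L=\lceil\log_2K\rceil,\qquad D=100\,U^2L,\qquad \bar T=DL(L+2)\approx c^2 .
\]
Let $\kappa$ be the least integer with
\begin{equation}\label{eq:kappa}
2^\kappa\ge\xi^{-1}\,2^\Gamma\,\bar T\,(2^\pi+\bar T+1),
\end{equation}
and let $\lambda$ be the least integer greater than $\kappa$ with $D2^\lambda\ge N$. In all our applications $2^\lambda$ and $W$ are at most $K$. Then $\pi,\Gamma\le\kappa<\lambda\le L$, and $T\le\bar T$.

Within each stage, assign the $N$ points cyclically to the $D2^\lambda$ entries. If $Q$ is far, at least a quarter of the entries of each stage are wrong.

We have $2^\lambda\le\max\{2^{\kappa+1},2N/D\}$. There are $(\Gamma+1)D2^\kappa$ testers, each with an interior of size $\lesssim c$. The size of the network, and the time to build it, are therefore
\begin{equation}\label{eq:size}
\lesssim N+2^\kappa(c^3+W),\qquad\text{where } 2^\kappa\approx2^\Gamma c^2(2^\pi+c^2).
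\end{equation}

\subsection{Analysis}

Let $\mu_0=2^\pi$. Let $\mu_i=2\mu_{i-1}$ if step $i$ is a doubling step, and $\mu_i=\mu_{i-1}$ otherwise. For a given seed or seed set, $Y_i$ denotes the number of nodes reached at level $i$.

\subsubsection{Upper Bounds}

\begin{lemma}\label{lem:upper}
Let the seed be a node of level $i$ or an interior node of step $i+1$, and let $i'>i$. For every claim, $\E Y_{i'}\le\mu_{i'}/\mu_i$. If the claim is far and steps $i+1,\ldots,i'$ include a complete stage, then $\E Y_{i'}\le K^{-4}$.
\end{lemma}

\begin{proof}
The edges of a step are independent of all earlier edges. The probability of reaching a node is therefore at most the sum, over its parents, of the probability of reaching the parent times the probability that the parent reaches it. Propagate these upper bounds from level to level. Their sum is preserved by a mixing step and doubled by a doubling step. By Lemma~\ref{lem:tester}, a testing step does not increase the sum, and an interior seed starts with a sum of at most one. This gives the first bound.

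Across $\lambda$ mixing steps, every node has exactly one path to every node. The propagated bounds are thus equal on all entries of the following testing step. If a fraction $\varphi$ of these entries is wrong, the step multiplies the sum by at most $1-\varphi/(5U^2)$. For a far claim, these fractions add up to at least $D/4$ over a stage. The stage then multiplies the sum by at most $\exp(-D/(20U^2))\le K^{-5}$. The doubling steps contribute a factor of at most $2^\Gamma\le K$.
\end{proof}

\subsubsection{Lower Bounds}

For an honest claim the cascade behaves as a branching process, except that branches can meet. We show that~\eqref{eq:kappa} makes the resulting loss small.

\begin{lemma}\label{lem:lower}
Let the claim be honest, let the seed set be $S_0$, and put $\Psi=1+\sum_{i=0}^T1/\mu_i$. Then
\[
\E Y_T\ge(1-\xi)\mu_T\qquad\text{and}\qquad \E Y_T^2\le\Psi\mu_T^2 .
\]
\end{lemma}

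\begin{proof}
A \emph{route} of length $i$ is a node of $S_0$ followed by $i$ choices of a child. We identify it with a string of $\pi+i$ bits. Its block at level $i$ consists of the last $\kappa$ bits of this string, padded on the left with zeros if necessary. A route is \emph{live} if, in each step, its node reaches the chosen child. By Lemma~\ref{lem:tester}, this has probability one in a doubling step and $1/2$ in any other step. A route of length $i$ is thus live with probability $\mu_i2^{-\pi-i}$. The expected number of live routes of length $T$ is $\mu_T$.

Fix a route $P$ of length $T$. A \emph{detour} of $P$ is a route $P'$ of some length $i$ such that $i$ is the first level at which the prefixes of $P$ and $P'$ differ but their blocks agree. If another live route ends at the same node as $P$, one of its prefixes is a live detour. Hence $Y_T$ is at least the number of live routes of length $T$ that have no live detour.

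Consider the detours of length $i$ that first differ from $P$ at bit $l$. Their last $\kappa$ bits agree with those of the prefix of $P$, so $l\le\pi+i-\kappa$. In particular $i\ge1$, and there are at most $2^{\pi+i-l-\kappa}$ such detours. Condition on $P$ being live. Nodes in different blocks use disjoint random edges in the next step, so we have two cases.
\begin{itemize}
\item Suppose $l\le\pi$. The two routes are in different blocks at levels $0,\ldots,i-1$, and the detour is live with probability $\mu_i2^{-\pi-i}$. The expected number of live detours for this $l$ is at most $\mu_i2^{-l-\kappa}$.
\item Suppose $l=\pi+i_0$ with $i_0\ge1$. The routes share their first $i_0-1$ steps. In step $i_0$ they choose different children of one node, and these children are reached independently. They are in different blocks at levels $i_0,\ldots,i-1$. The detour is therefore live with probability $(\mu_i/\mu_{i_0-1})2^{-(i-i_0+1)}$. The expected number of live detours for this $l$ is at most $2^{-\kappa}\mu_i/\mu_{i_0-1}$.
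\end{itemize}
Summing over $l$ and $i$, the conditional probability of a live detour is at most $T\mu_T\Psi2^{-\kappa}$. Since $\mu_T\Psi\le2^\Gamma(2^\pi+T+1)$, this is at most $\xi$ by~\eqref{eq:kappa}. The first inequality follows.

For the second, note that every edge of step $i+1$ with probability less than one ends at level $i+1$. Given the nodes reached at level $i$, the variable $Y_{i+1}$ is thus a sum of independent indicators. Its conditional mean is at most $Y_i\mu_{i+1}/\mu_i$. This gives $\E Y_i\le\mu_i$ and
\[
\frac{\E Y_{i+1}^2}{\mu_{i+1}^2}\le\frac{\E Y_i^2}{\mu_i^2}+\frac1{\mu_{i+1}} .
\]
Summing over $i$ and using $Y_0=\mu_0$ completes the proof.
\end{proof}

\subsubsection{Approximation Ratio}

Let $i^*$ be the level at which the last stage begins. A node is \emph{early} if it belongs to one of the levels $0,\ldots,i^*$ or is interior to one of the first $i^*$ steps. All other nodes, including the sinks, are \emph{late}. Put $I=2U(\bar T+1)\approx c^3$.

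\begin{lemma}\label{lem:gap}
The network has the following properties.
\begin{enumerate}
\item[(a)] For every claim, each node has influence at most $2^\Gamma(W+I)$, and each late node has influence at most $W+I$. Any $s$ exits of the last step together have influence at least $sW$.
\item[(b)] If the claim is honest, then $\INF(S_0)\ge(1-\xi)2^{\pi+\Gamma}W$.
\item[(c)] If the claim is far, then each early node has influence at most $3I$.
\end{enumerate}
\end{lemma}

\begin{proof}
An entry or interior node, together with the nodes it reaches in the interior of its own tester, makes up at most $1+\rho+cq^\rho\le2U$ nodes. A seed as in Lemma~\ref{lem:upper} therefore has influence at most
\[
2U\Bigl(1+\sum_{i'>i}\E Y_{i'}\Bigr)+W\,\E Y_T .
\]
Part~(a) follows from Lemma~\ref{lem:upper} and the fact that sinks are private. Part~(b) follows from Lemma~\ref{lem:lower}, since every node of level $T$ reached from $S_0$ is an exit.

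For~(c), an interval of steps that includes no complete stage has at most one doubling step. Thus $\E Y_{i'}\le2$ for every $i'$, and the first term above is at most $2I$. The whole last stage lies after an early node, so the second term is at most $WK^{-4}\le1$.
\end{proof}

\paragraph{Choice of parameters.}
Every running time that we rule out for the IC model has the form $O(m^{1+(1-x_0)/7-\gamma})$ with $0\le x_0<1$, and we may assume $\gamma<1$. Choose a rational $x\in(x_0,1)$ with $x\le x_0+\gamma$, and set
\[
\chi=\frac{1-x}{7},\qquad\theta=\frac{\chi}{1+\chi},\qquad M=K^{1-\theta}.
\]
Then $K=M^{1+\chi}$, $N\approx M$, and $M^xc^7\approx M$. In each application, the right side of~\eqref{eq:size} will be $\lesssim M$. For small $\eta$, the quantities $2^\lambda$, $W$, and $m$ are then at most $K$, as assumed above. Building the network and running the algorithm take time
\[
\lesssim M+M^{1+\chi-\gamma/2}=K^{1-\theta}+K^{1-(1-\theta)\gamma/2}.
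\]
By Lemma~\ref{lem:verifier}, it remains only to show that the output distinguishes honest claims from far ones.

Before running the algorithm, we round each probability to within $K^{-4}$. This takes $O(\log K)$ bits and polylogarithmic time per edge. The rounded and exact models can be coupled to agree with probability at least $1-K^{-3}$, so every influence changes by at most $K^{-2}$. All comparisons below have room for this error.

\begin{proof}[Proof of Theorem~\ref{thm:ic}]
(i) Here $x_0=2\beta$. Let $R$ be the least power of two that is at least $M^{x/2}$. Take $\pi=0$, $\xi=1/2$, $2^\Gamma=8R$, and $W=4RI$. By~\eqref{eq:size}, the size is $\lesssim N+R^2c^7\approx M$. Since $x/2>\beta$, we have $n^\beta\le R$ for small $\eta$. The verifier accepts if the returned node is early.

If the claim is honest, the single start node has influence at least $4RW$. The returned node then has influence at least $4W>W+I$, so it is early. If the claim is far, an exit of the last step still has influence at least $W$. The returned node then has influence at least $W/R=4I>3I$, so it is late.

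(ii) Here $x_0=\sigma$. Let $s=2^\pi$ be the least power of two that is at least $M^x$. Choose $\xi$ small enough that
\[
\frac{(1/2+\xi)(1+\xi)}{1-\xi}<\frac12+\zeta\qquad\text{and}\qquad4\xi<\zeta .
\]
Take $\Gamma=\lceil\log_2(1/\xi)\rceil$ and $W=\lceil I/\xi\rceil$. The size is $\lesssim N+sc^7\approx M$, and $s\ge n^\sigma$ for small $\eta$. The verifier accepts if more than $s/2$ of the returned seeds are early. We use the fact that the influence of a set is at most the sum of the influences of its nodes.

If the claim is honest, the optimum is at least $(1-\xi)s2^\Gamma W$. A set with at most $s/2$ early seeds has influence at most
\[
\bigl(\tfrac s2\,2^\Gamma+s\bigr)(W+I)\le(1/2+\xi)(1+\xi)\,s2^\Gamma W,
\]
so it cannot be returned. If the claim is far, the optimum is at least $sW$, because the last step has at least $s$ exits. A set with more than $s/2$ early seeds has influence at most
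\[
\tfrac s2(W+I)+3sI\le(1/2+4\xi)\,sW,
\]
so it cannot be returned.
\end{proof}

\subsection{Extension to Uniform Probabilities}\label{sec:uniform}

Experiments often give all edges the same probability~\cite{KKT,CDPW}. Theorem~\ref{thm:ic}(i) remains true under this restriction, for any fixed rational probability $p\in(0,1)$.

Replace an edge of probability $p_e$ by parallel paths, chosen as follows. Let $\tau=\max\{1-p_e,K^{-4}\}$, and let $\Phi$ be the probability that no path added so far is live. Initially $\Phi=1$. For $i=2,3,\ldots$, add paths of $i$ edges as long as $\Phi(1-p^i)\ge\tau$. After this phase, $\tau\le\Phi<\tau/(1-p^i)$. Stop after the first phase with $p^i\le K^{-4}$. The first phase adds $O(\log K)$ paths, and each later phase adds at most $1/(p(1-p))$. The replacement thus has $O(\log^2K)$ edges, and it connects its endpoints with probability within $2K^{-4}$ of $p_e$.

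As with rounding, we can couple the two models so that they agree on reachability among the old nodes, except with probability $O(K^{-3})$. It remains to account for the new nodes. Starting from an old node, the cascade reaches a new node only if it reaches the tail of the corresponding old edge. The number of old edges that leave reached nodes is $\lesssim$ the number of reached nodes. Indeed, an edge from a key node or to a sink can be charged to its head, which is reached and has in-degree at most $2\Lambda^2$. Every node has at most $\rho+2$ other outgoing edges.

Up to the negligible coupling error, the influence of an old node therefore does not decrease, and it grows by a factor $\lesssim1$. The influence of a new node exceeds that of the head of its old edge by at most $O(\log^2K)$. Classify it as early or late according to that head. The upper bounds in Lemma~\ref{lem:gap} now lose a factor $K^{O(\eta)}$. In the proof of part~(i) we have $n^\beta M^{x/2-\beta}\lesssim R$, and the spare factor $M^{x/2-\beta}$ absorbs this loss when $\eta$ is small.

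\section{Influence Oracles}\label{sec:oracles}

For explicit instances, Theorem~\ref{thm:fixed} already bounds the combined time for preprocessing and $n$ single-node queries with relative error $\epsilon/2$. The node with the largest estimate is within a factor $1-\epsilon$ of the best. In the IC model, a single query is hard even when the estimate may be very rough. The time bounds below include any preprocessing.

\begin{theorem}\label{thm:oracle}
Assume Hypothesis~\ref{hyp} and fix $\gamma>0$. The following hold for IC models on acyclic graphs with $n$ nodes and size $m$.
\begin{enumerate}
\item[(i)] Fix $0<\beta<1$. No errorless algorithm, given a node $v$, outputs a number between $n^{-\beta}\INF(\{v\})$ and $\INF(\{v\})$ in time $O(m^{1+(1-\beta)/7-\gamma})$.
\item[(ii)] No errorless algorithm, given nodes $v$ and $v'$, distinguishes the case that $v$ reaches $v'$ with probability at least $2/3$ from the case that it does so with probability at most $1/3$, in time $O(m^{8/7-\gamma})$. This holds even if all edges have the same fixed rational probability $p\in(0,1)$.
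\end{enumerate}
\end{theorem}

\begin{proof}
We use the choice of parameters from Section~\ref{sec:ic}.

(i) Here $x_0=\beta$. Take $R=\lceil M^x\rceil$, $\pi=\Gamma=0$, $\xi=1/2$, and $W=8RI$. The size is $\lesssim N+Rc^7\approx M$, and $n^\beta\le R$ for small $\eta$. Query the start node. By Lemma~\ref{lem:gap}, the answer is at least $W/(2R)=4I$ for an honest claim and at most $3I$ for a far claim. The verifier accepts if the answer exceeds $3.5I$.

(ii) Here $x_0=0$. Take $\Gamma=W=0$ and $\xi=1/2$, and let $2^\pi$ be the least power of two that is at least $\bar T+1$. The size is $\lesssim N+c^7\lesssim M$, and $\Psi\le2$. Add a node $v$ with edges to $S_0$, and a node $v'$ with edges from the exits of the last step, all of probability one.

For an honest claim, Lemma~\ref{lem:lower} and the Cauchy--Schwarz inequality give
\[
\Pr[v\text{ reaches }v']=\Pr[Y_T>0]\ge\frac{(\E Y_T)^2}{\E Y_T^2}\ge\frac18 .
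\]
For a far claim, Lemma~\ref{lem:upper} bounds this probability by $2^\pi K^{-4}\le K^{-3}$. Now take ten copies of the network that share only $v$ and $v'$. The probability becomes at least $1-(7/8)^{10}>0.7$ in the first case, and at most $10K^{-3}$ in the second. The replacement of Section~\ref{sec:uniform} changes it by $o(1)$ and increases the size by a polylogarithmic factor.
\end{proof}

The problem in part~(ii) is two-terminal network reliability with constant additive error. A Monte Carlo algorithm solves it in time $O(m)$ by simulating the cascade a constant number of times.

The proof of part~(i) also rules out, within the same worst-case time, a randomized estimator that never overestimates and is within a factor $n^\beta$ with any positive probability. Under the hypothesis, even rough lower bounds on influence cannot always be certified in almost-linear time.

\section{Conclusion}

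Assuming Hypothesis~\ref{hyp}, the probability of error in scalable influence algorithms cannot be removed without a polynomial slowdown. For explicit instances of sparse graphs at precision $n^{-2}$, the slowdown for one seed is the whole gap between sketching and exhaustive search. For directed IC models, a polynomial slowdown remains even for polynomial approximation factors.

Several questions are open. We prove no lower bound for explicit instances with constant $\epsilon$, or for a single instance. Our IC networks are neither undirected nor weighted cascades. We also do not know whether the exponent $8/7$ is tight. For the problem in Theorem~\ref{thm:oracle}(ii), the derandomization of Chen and Tell~\cite{CT} would give an exponent of $2$ under their hardness assumptions. Finally, it would be valuable to obtain the same conclusions from a weaker hypothesis, such as one about counting the satisfying assignments of general formulas.

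\end{document}
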